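# Satisfied-defect, unsatisfied-cooperate with finite memory: Limits on the steadiness of cooperation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lim and Wittek introduced the aspiration-led update rule "Satisfied-Defect, Unsatisfied-Cooperate" (SDUC). They approximated the stationary variance of the number of cooperators by $N/(4+\beta)$, where $N$ is the population size and $\beta$ the selection intensity. Their rule has two states, but its input is the mean payoff against the whole population. We ask how small the variance can be when an individual sees one game at a time and has $m$ states in all. We consider well-mixed populations that share one fixed irreducible rule, as $N\to\infty$ with a limiting cooperation level $x\in(0,1)$. Among rules that obey detailed balance at that level, the infimum of the variance per individual is exactly $x(1-x)/m$. Among all rules it is at least $4x(1-x)/(\pi m^2)$. Although the static sensitivity of every rule is known to be at most $m-1$, we construct rules without detailed balance whose variance per individual is $O(m^{-7/6})$ for each fixed $x$. The optimal exponent, between $7/6$ and $2$, remains open.

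## I. Introduction

Aspiration dynamics offers an explanation of cooperation in which individuals need not compare their payoffs with those of others. Much of its theory concerns the mean abundance of a strategy under weak selection [1,2]. Lim and Wittek [3] also described the fluctuations. They selected SDUC from the sixteen deterministic two-state automata and obtained the weak-selection approximation $\sigma^2\approx N/(4+\beta)$ for the variance of the number of cooperators. SDUC is a negative feedback, and this formula suggests that a sharper response makes cooperation as steady as one wishes.

However, the response is to an exact mean payoff. An individual who experiences separate games has to accumulate that information, which takes memory. Sampled payoffs and limited payoff memory are known to affect imitation dynamics [4,5]. We ask how far the variance in aspiration dynamics can be reduced when all of an individual's memory is counted.

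The closest earlier limits are static. Hellman and Cover [6] bounded how well an $m$-state automaton can distinguish two sources. Owen and Horowitz [7] showed that the effective Hill coefficient of an $m$-state kinetic scheme is at most $m-1$, with or without detailed balance. These results concern a constant input, whereas a population generates its own fluctuating input. Lestas, Vinnicombe and Paulsson [8] bounded noise suppression in terms of signaling rates, which we leave unrestricted. Dornhaus et al. [9] related memory to accuracy in a different, synchronous model of task allocation.

The static bound suggests that memory can reduce the variance by a factor of $m$ at most. For a fixed irreducible rule in the limit of a large well-mixed population, we prove that this is exactly right under detailed balance. Without detailed balance it is wrong by a power of $m$: internal clocks achieve a factor of order $m^{7/6}$. No such rule achieves a factor larger than $\pi m^2/4$.

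## II. Model Definition

A well-mixed population of $N$ individuals plays the donation game, with payoff matrix

$$
\begin{array}{c|cc} & C & D\\ \hline C & 1-\rho & -\rho\\ D & 1 & 0\end{array}\tag{1}
$$

and cost $\rho\in(0,1)$. In each step, a uniformly chosen individual plays one game with a partner chosen uniformly from the others. Only the first individual updates. We write $i$ for the number of cooperators and $X=i/N$ for their frequency. In a stationary distribution, $\langle X\rangle$ is the mean of $X$ and $\sigma^2$ is the variance of $i$.

For an aspiration level $0<A\le1-\rho$, an individual is satisfied with a game exactly when the partner cooperates.

## III. Aspiration-based Updates with Finite Memory

### A. Space of update rules

A *rule* has a finite set of states, a nonconstant output $f_a\in\{0,1\}$, and two stochastic matrices $P^+$ and $P^-$. An individual in state $a$ cooperates if $f_a=1$. It changes state according to $P^+$ when satisfied and $P^-$ otherwise. If partners cooperate with probability $y$, its generator is

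$$
Q(y)=yP^++(1-y)P^--I, \tag{2}
$$

with entries $q_{ab}(y)$. We require $P^++P^-$ to be irreducible. Without some such condition, permanent roles could be assigned at the start, giving zero variance.

A realized payoff is determined by one's own state and the partner's action. The definition therefore accommodates Fermi noise, aspirations stored in memory, and the dependence on cost proposed at the end of Ref. [3].

### B. Limits on the variance

Fix $x\in(0,1)$. Suppose that a fixed rule has stationary distributions with $\langle X\rangle\to x$ and $\sigma^2/N\to V$ along a sequence $N\to\infty$. Let $V_m(x)$ be the infimum of such $V$ over rules with at most $m$ states.

Let $\nu$ be the stationary law of $Q(x)$. Define $V_m^{\rm db}(x)$ in the same way, using only rules that obey detailed balance, $\nu_aq_{ab}(x)=\nu_bq_{ba}(x)$. These include all two-state rules and all rules that move between neighboring states of a line.

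We prove the following for every $m\ge2$ and $x\in(0,1)$:

$$
V_m^{\rm db}(x)=\frac{x(1-x)}{m}, \tag{3}
$$

$$
V_m(x)\ge\frac{2\sin(\pi/m)}{\pi m}\,x(1-x)\ge\frac{4x(1-x)}{\pi m^2}, \tag{4}
$$

$$
V_m(x)\le C_x\,m^{-7/6}, \tag{5}
$$

where $C_x$ depends only on $x$.

## IV. Infinite Populations

Let the row vector $p$ list the frequencies of the states. The mean-field equation is

$$
\dot p=pQ(X),\qquad X=pf. \tag{6}
$$

If $\nu f=x$, then $\nu$ is an equilibrium. We call it *stable* if there are $C,c>0$ such that $|p(t)-\nu|\le Ce^{-ct}|p(0)-\nu|$ for every initial distribution.

From now on, primes denote derivatives, and a function of $y$ written without an argument is evaluated at $x$. The linearization of Eq. (6) acts on column vectors by

$$
\dot w_t=Jw_t,\qquad Jw=Qw+f\,(\nu Q'w),\qquad w_0=f. \tag{7}
$$

Put $v=x(1-x)$, $f^\circ=f-x$ and $\langle z,w\rangle=\sum_a\nu_a\overline{z_a}w_a$. Define

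$$
g_s=(s-Q)^{-1}f^\circ,\qquad \chi(s)=-\nu Q'g_s,\qquad h(s)=v-s\langle f^\circ,g_s\rangle . \tag{8}
$$

The inverse is taken on functions of mean zero, so these rational functions have no poles in $\operatorname{Re}s\ge0$. We have $h(0)=v$ and $h(\infty)=\chi(\infty)=0$.

The function $\chi$ is the gain of the feedback. For real $\lambda>0$, $h(\lambda)$ is the probability that a stationary chain with generator $Q$ cooperates at time zero and defects at an independent exponential time of rate $\lambda$. Every rule with at most $m$ states and $\nu f=x$ satisfies

$$
\chi(\lambda)\le Lh(\lambda)\quad(\lambda>0),\qquad L=\frac{m-1}{v}. \tag{9}
$$

Appendix A gives the derivation. The limit $\lambda\to0$ is the static bound $\chi(0)\le m-1$ of Refs. [6,7]. Equation (9) extends it to every time scale.

## V. Finite Populations

### A. Correspondence with the linearized dynamics

Define

$$
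\Gamma(w)=\sum_{a\ne b}\nu_aq_{ab}|w_b-w_a|^2=2\operatorname{Re}\langle w,-Qw\rangle,\qquad
\mathcal V=\int_0^\infty\Gamma(w_t)\,dt. \tag{10}
$$

If $\langle X\rangle\to x$ and $\sigma^2/N\to V<\infty$, then

$$
\nu f=x\qquad\text{and}\qquad V\ge\mathcal V. \tag{11}
$$

Conversely, if $\nu f=x$ and $\nu$ is stable, then $\langle X\rangle\to x$ and $\sigma^2/N\to\mathcal V$. This is a form of the linear noise approximation [10]. We prove it in Appendix B, because the lower bounds must not assume stability.

For the lower bounds we may now suppose that $\mathcal V<\infty$. Replacing $f$ by $f^\circ$ in Eq. (7) changes $w_t$ only by constant functions and gives it mean zero. Since $\Gamma$ is positive definite on such functions and Eq. (7) is a finite linear system, $w_t$ decays exponentially.

Its Laplace transform satisfies $[1+\chi(s)]\widehat w(s)=g_s$. As $g_s\ne0$, the function $1+\chi$ has no zero in $\operatorname{Re}s\ge0$. In particular, it is positive on the positive real axis. Plancherel's identity gives

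$$
\mathcal V=\int_{-\infty}^\infty\frac{S(\omega)}{|1+\chi(\mathrm i\omega)|^2}\frac{d\omega}{2\pi},\qquad
S(\omega)=\Gamma(g_{\mathrm i\omega})=2\operatorname{Re}\langle f^\circ,g_{\mathrm i\omega}\rangle. \tag{12}
$$

### B. Lower bound under detailed balance

Here $Q$ is self-adjoint, so

$$
h(s)=\sum_k\frac{c_k\kappa_k}{s+\kappa_k}
$$

with $c_k>0$ and distinct $\kappa_k>0$. On the real axis, $1+Lh$ decreases wherever it is finite. It has one zero between each pair of consecutive poles and one to the left of all poles. These are all its zeros, and hence

$$
\frac1{1+Lh(s)}=1-\sum_j\frac{a_j\lambda_j}{s+\lambda_j},\qquad a_j,\lambda_j>0.
$$

Setting $s=0$ gives $\sum_ja_j=(m-1)/m$. Taking imaginary parts at $s=\mathrm i\omega$ and using $\operatorname{Im}h(\mathrm i\omega)=-\omega S(\omega)/2$, we get

$$
\frac{S(\omega)}{|1+Lh(\mathrm i\omega)|^2}=\frac1L\sum_j\frac{2a_j\lambda_j}{\lambda_j^2+\omega^2}. \tag{13}
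$$

The function $R=(1+Lh)/(1+\chi)$ is bounded and analytic in the right half-plane. By Eq. (9), $R(\lambda_j)\ge1$. Equations (12) and (13), the Cauchy–Schwarz inequality and the Poisson formula yield

$$
\mathcal V=\frac1L\sum_ja_j\int|R(\mathrm i\omega)|^2\frac{\lambda_j\,d\omega}{\pi(\lambda_j^2+\omega^2)}
\ge\frac1L\sum_ja_jR(\lambda_j)^2\ge\frac vm .
$$

This is the lower bound in Eq. (3).

### C. Lower bound for arbitrary rules

Let $\tilde g_s=(s-Q^\dagger)^{-1}f^\circ$, where $Q^\dagger$ is the adjoint of $Q$ for $\langle\cdot,\cdot\rangle$. Replacing $Q$ by $Q^\dagger$ changes neither $\Gamma$ nor $S$, so $\Gamma(\tilde g_{\mathrm i\omega})=S(\omega)$.

Hilbert's inequality [11] states that the Laplace transform obeys $\int_0^\infty|\widehat u(\lambda)|^2d\lambda\le\pi\int_0^\infty|u(t)|^2dt$. We apply it, edge by edge, to the differences of $g_s/(1+\chi)$ and of $\tilde g_s/(1+\chi)$. With Eq. (12) and Cauchy–Schwarz, this gives

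$$
\pi\mathcal V\ge\int_0^\infty\frac{\sqrt{\Gamma(g_\lambda)\Gamma(\tilde g_\lambda)}}{[1+\chi(\lambda)]^2}\,d\lambda .
$$

We also need the standard sector inequality (see Ref. [12], and Ref. [13] for a recent use of the same decomposition). For real $z$ and $w$,

$$
2\sin(\pi/m)\,|\langle z,Qw\rangle|\le\sqrt{\Gamma(z)\Gamma(w)}. \tag{14}
$$

To prove it, decompose the stationary flow $\nu_aq_{ab}$ into simple cycles. A cycle of length $r\le m$ contributes its weight times $\sum_k(z_k-z_*)(w_{k+1}-w_k)$, where $z_*$ is the average of $z$ on the cycle. The discrete Fourier transform gives

$$
4\sin^2(\pi/r)\sum_k(z_k-z_*)^2\le\sum_k(z_{k+1}-z_k)^2.
$$

Cauchy–Schwarz, within cycles and then across them, proves Eq. (14).

Differentiating Eq. (8) gives

$$
h'(\lambda)=-\langle f^\circ,g_\lambda\rangle+\lambda\langle\tilde g_\lambda,g_\lambda\rangle=\langle\tilde g_\lambda,Qg_\lambda\rangle .
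$$

Using Eqs. (9) and (14), we conclude that

$$
\frac{\pi\mathcal V}{2\sin(\pi/m)}\ge\int_0^\infty\frac{|h'(\lambda)|\,d\lambda}{[1+Lh(\lambda)]^2}\ge\int_0^v\frac{dh}{(1+Lh)^2}=\frac vm .
$$

This proves Eq. (4).

### D. Separation of time scales

Our constructions use several time scales. Averaging over a fast scale produces fractional outputs that depend on the cooperation level, so we first enlarge the class of models.

A *scheme* consists of a generator $Q(y)$ and nonincreasing outputs $f_a(y)\in[0,1]$, all smooth on $[0,1]$. It comes with a positive probability vector $\nu$ such that $\nu Q(x)=0$ and $\nu f(x)=x$. Its dynamics is $\dot p=pQ(X)$, where $X=X(p)$ is the unique solution of $X=pf(X)$.

At $\nu$ we have $\delta X=\delta p\,f/B$, where

$$
B=1-\nu f'(x)\ge1 .
$$

We define $J$ and $\mathcal V(Q,f)$ by Eqs. (7) and (10) with $f/B$ in place of $f$. For a rule, $B=1$.

Let $Q=Q_0+\varepsilon Q_1$ be a sum of generators with $\nu Q_0(x)=\nu Q_1(x)=0$. Suppose that $Q_0(y)$ acts within the blocks of a partition, and that each block has a unique stationary law, smooth in $y$. Let $\Pi(y)$ average over these laws. The *reduced scheme* has the blocks as states, generator $\bar Q=\Pi Q_1$, and output $\bar f=\Pi f$. We make two assumptions.

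1. Each solution of $\dot p=pQ_0(X)$ obeys $|p(t)-H|\le Ce^{-ct}|p(0)-H|$, with uniform constants. Here $H$ is the equilibrium with the same block masses.
2. The output $\bar f$ is nonincreasing, and the reduced scheme is stable.

Then the full scheme is stable for small $\varepsilon>0$, and

$$
\lim_{\varepsilon\to0}\mathcal V(Q_0+\varepsilon Q_1,f)=\mathcal V(Q_0,f)+\mathcal V(\bar Q,\bar f). \tag{15}
$$

Appendix C derives this by the usual methods of singular perturbation [14,15]. We use three kinds of fast motion. States not mentioned form singleton blocks.

**Silent blocks.** If $f$ is constant on each block, then $X$ does not change during the fast motion. Assumption 1 holds by compactness of $[0,1]$, the outputs are unchanged, and $\mathcal V(Q_0,f)=0$.

**Switches.** Let one block have two states, with outputs $0$ and $F(y)$ and equilibrium masses $\nu_0$ and $\nu_1$. Suppose that its rates $k_\uparrow(y)$ and $k_\downarrow(y)$ have a positive sum, and that $a=k_\uparrow/(k_\uparrow+k_\downarrow)$ is nonincreasing. Then

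$$
\dot p_1=(k_\uparrow+k_\downarrow)\,[(p_0+p_1)a(X)-p_1].
$$

At fixed block masses, $X$ is nondecreasing in $p_1$. The bracket thus has slope at most $-1$, which gives assumption 1. The reduced output $aF$ is nonincreasing.

Put $\ell=-[\log(k_\uparrow/k_\downarrow)]'(x)$ and $\Phi=\nu_0k_\uparrow(x)$. In Eq. (7), the difference $d$ between the two components of $w_t$ starts at $F/B$ and decays at rate $\Phi(1/\nu_0+1/\nu_1+\ell F/B)$. Since $\Gamma=2\Phi d^2$,

$$
\mathcal V(Q_0,f)=\frac{(F/B)^2}{1/\nu_0+1/\nu_1+\ell F/B}\le\frac{F}{B\ell}. \tag{16}
$$

The reduction increases $B$ by $\ell F\nu_0\nu_1/(\nu_0+\nu_1)$.

**Clocks.** Let one block be the directed ring $0\to1\to\cdots\to n\to0$. States $1,\dots,\theta n$ cooperate and the others defect, where $0<\theta<1$ and $\theta n$ is an integer. Each state $a\ge1$ is left at rate $n$. State $0$ is left at rate $\gamma_n(y)/\tau$, where

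$$
\gamma_n(y)=(1+x-y)^n,\qquad\tau=n^{-1/2}.
$$

The equilibrium masses are $\nu_0=\mu\tau$ and $\nu_a=\mu/n$ for $a\ge1$, for some $\mu>0$. The reduced output is $\theta\gamma_n/(\gamma_n+\tau)$, which is nonincreasing.

Appendix D shows that assumption 1 holds. It also shows that, if $1/n\le\mu\sqrt n/B\le1/2$, then

$$
\mathcal V(Q_0,f)\le88\,\mu^{1/2}n^{-3/4}B^{-3/2}. \tag{17}
$$

### E. A ladder version of SDUC

Take states $1,\dots,m$, of which only $m$ cooperates. Among the defecting states, an individual moves one step up with probability $\delta$ when unsatisfied, and one step down when satisfied, if such a step is available. In addition, it moves from $m-1$ to $m$ with probability $\varepsilon$ when unsatisfied, and back with probability $\varepsilon\kappa$ when satisfied. Choose $\kappa$ so that $\nu_m=x$. This rule obeys detailed balance.

The defecting states form a silent block. The reduced scheme is a switch with $F=B=1$ and

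$$
k_\uparrow=\frac{(1-y)r^{m-2}}{1+r+\cdots+r^{m-2}},\qquad k_\downarrow=\kappa y,\qquad r=\frac{\delta(1-y)}y .
$$

These rates extend smoothly to $y=0$, and $\ell\to(m-1)/v$ as $\delta\to0$. By Eqs. (15) and (16), the rule is stable for small $\varepsilon$, and $\mathcal V$ can be made arbitrarily close to $v/m$. This completes the proof of Eq. (3).

### F. Rules with internal clocks

An individual who cooperates during a fraction $\theta$ of each period acts, on slow time scales, as a small unit of cooperation. Recruiting such individuals produces a gain of order one with a variance of order $\theta/m$. Their pulses add fluctuations, but the feedback at state $0$ spreads out their phases and reduces this cost to order $\theta^{-1/2}m^{-5/4}$. The two costs balance at $\theta=m^{-1/6}$. We now build a cascade on this idea.

*Waiting states.* A factor $\gamma_n(y)$ in a rate is implemented by a counter with defecting states $0,\dots,n$. At rate one, the counter makes a trial. The trial succeeds with probability $(1+x)/2$ after an unsatisfying game and $x/2$ after a satisfying one. Success advances the counter, up to $n$, and failure resets it to $0$.

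The top state has stationary probability $2^{-n}\gamma_n(y)$. An exit from the top at constant rate $2^nq$ therefore averages to $q\gamma_n(y)$. Entries also go to the top. We distribute the equilibrium mass of a waiting state according to the counter's stationary law at $y=x$.

*Modules.* For a large integer $K$ and $0\le k<K$, put

$$
n=2^{12K},\quad\theta=4^{-K},\quad n_k=2^{-k}n,\quad\tau_k=n_k^{-1/2},\quad
\mu_k=\frac{3\cdot4^k\,(2+\tau_k)}{\theta n_k(1+\tau_k)}. \tag{18}
$$

Module $k$ contains a clock with parameters $(n_k,\theta,\mu_k)$ and an idle defecting state of mass $\mu_k$. Its switch moves the idle state to clock state $n_k$ at rate $\gamma_{n_k}(y)$, and back at rate $n_k$. Both fluxes equal $\mu_k$ at equilibrium.

The modules have total mass $O(2^{-7K})$. The rest goes to two states $D_*$ and $C_*$, divided so that $\nu f=x$. For large $K$, their masses are at least $(1-x)/2$ and $x/2$. A further switch takes $D_*$ to $C_*$ at rate $\gamma_n(y)$, and back at the constant rate that balances the flux.

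Every state with a factor $\gamma$ in its exit rate is replaced by a counter. Finally, we allow *resampling*, a jump from any state to a state drawn from $\nu$. This ensures irreducibility. The number of states is

$$
\sum_{k<K}(3n_k+2)+n+2\le8n .
$$

*Time scales.* Order these motions from fastest to slowest as follows:

1. all counters;
2. clock $0$, switch $0$, clock $1$, switch $1$, and so on;
3. the switch between $D_*$ and $C_*$;
4. resampling.

Combine their generators as $Q_0+\varepsilon_1(Q_1+\varepsilon_2(Q_2+\cdots))$. Each is affine in $y$ and preserves $\nu$ at $y=x$. Dividing the sum by a large constant puts it in the form of Eq. (2) without changing $\mathcal V$.

*Variance.* We apply Eq. (15) successively. The counters are silent. After clock $k$ is averaged, its switch has

$$
k_\uparrow=\gamma,\qquad k_\downarrow=\frac{\gamma}{\gamma+\tau_k},\qquad F=\frac{\theta\gamma}{\gamma+\tau_k},
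$$

where $\gamma=\gamma_{n_k}(y)$. The ratio $k_\uparrow/k_\downarrow=\gamma+\tau_k$ decreases, and $F(x)/\ell=\theta/n_k$.

After the switch is averaged, the module is one state of mass $\mu_k(2+\tau_k)$ and output $\theta\gamma/(\gamma+\tau_k+1)$. Since $\gamma(x)=1$ and $\gamma'(x)=-n_k$, its contribution to $B$ is

$$
\mu_k\theta n_k\frac{1+\tau_k}{2+\tau_k}=3\cdot4^k .
$$

Thus $B=4^k$ for clock $k$, and $B\ge4^k$ for switch $k$.

The quantity $\mu_k\sqrt{n_k}/4^k$ lies between $3/(\theta\sqrt{n_k})$ and $6/(\theta\sqrt{n_k})$. As $\theta=n^{-1/6}$ and $n_k\ge n^{11/12}$, Eq. (17) applies for large $K$. By Eqs. (16) and (17), module $k$ contributes at most

$$
\frac{88\sqrt6}{4^k\theta^{1/2}n_k^{5/4}}+\frac{\theta}{4^kn_k}
=\left(88\sqrt6\;2^{-3k/4}+2^{-k}\right)n^{-7/6}.
$$

These terms sum to $O(n^{-7/6})$. The last switch contributes at most $1/(4^Kn)=n^{-7/6}$ and raises $B$ above $nv/4$. What remains is resampling, $\dot p=\nu-p$. It is stable and contributes $\operatorname{Var}_\nu(f)/B^2\le4/(nv)^2$.

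Choose the $\varepsilon_j$ in turn, starting with the slowest scale, so that each scheme is stable and the errors in Eq. (15) total at most $n^{-7/6}$. By Sec. V A, the resulting rule has $\langle X\rangle\to x$ and $\lim\sigma^2/N=O(n^{-7/6})$. Taking the largest $K$ with $8n\le m$ proves Eq. (5) for large $m$. The remaining $m$ are covered by Eq. (3) after enlarging $C_x$.

## VI. Summary and Discussion

We can compare these results with Ref. [3] by writing $V=1/(4+\beta_{\rm eff})$ at $x=1/2$. Under detailed balance, the supremum of $\beta_{\rm eff}$ is exactly $4(m-1)$. For arbitrary rules, the supremum grows at least as a constant times $m^{7/6}$ and is below $\pi m^2$. No fixed amount of memory can therefore make $\sigma^2/N$ vanish at an interior cooperation level.

Deterministic SDUC applied to single games has $k_\uparrow=1-y$ and $k_\downarrow=y$. Equation (16) gives $V=1/8$, so it is optimal among two-state rules at $x=1/2$. Its ladder version approaches the optimum under detailed balance for every $m$ and $x$. The ladder already approaches the largest possible static sensitivity, so the advantage of clocks cannot be seen in the static response.

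We have not closed the gap between Eqs. (4) and (5). All our statements take $N\to\infty$ with the rule fixed. The clock construction uses large constants and widely separated rates, and we make no claim that it helps for small $m$ or that selection would favor it. It would be interesting to know the smallest memory for which breaking detailed balance makes cooperation steadier.

## Appendix A: Derivation of Eq. (9)

Let $u=\lambda(\lambda-Q)^{-1}f=x+\lambda g_\lambda$. Then

$$
0\le u\le1,\qquad -Qu=\lambda(f-u),\qquad h(\lambda)=\langle f,1-u\rangle .
$$

Since $\nu Qu=0$, Eq. (2) gives $v\,\nu Q'u=x\,\nu(P^+-I)u$. Hence

$$
\lambda v\chi(\lambda)=\sum_{a\ne b}\nu_axP^+_{ab}(u_a-u_b)\le\sum_{a\ne b}\nu_aq_{ab}(u_a-u_b)_+ .
$$

Let $t_0<\cdots<t_r$ be the distinct values of $u$, so that $r\le m-1$. Let $\Phi_j$ be the stationary flux out of $U_j=\{u\ge t_j\}$. The last sum equals $\sum_{j=1}^r(t_j-t_{j-1})\Phi_j$.

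Fix $j$ and put $z=(u-t_j)_+$. For $a\in U_j$ we have $u_a-u_b=z_a-z_b+(t_j-u_b)_+$. Moreover,

$$
\sum_{a\in U_j}\nu_a(-Qz)_a=\sum_{a\notin U_j}\nu_a(Qz)_a\ge0,
$$

because $z$ is nonnegative and vanishes outside $U_j$. It follows that

$$
(t_j-t_{j-1})\Phi_j\le\sum_{a\in U_j}\nu_a(-Qu)_a\le\lambda\sum_a\nu_a(f_a-u_a)_+=\lambda h(\lambda).
$$

Summing over $j$ proves Eq. (9).

## Appendix B: Derivation of Eq. (11)

Let each individual update at rate one in continuous time, which leaves the stationary distributions unchanged. The empirical distribution $p$ jumps by $(e_b-e_a)/N$ at rate $Np_a[q_{ab}(X)+O(1/N)]$. Its drift is $G(p)+O(1/N)$, where $G(p)=pQ(pf)$ is quadratic. Its generator $\mathcal L$ satisfies $\mathbb E\,\mathcal LU=0$ for every function $U$.

Put $x_N=\langle X\rangle$, and let $\nu_N\to\nu$ be the stationary law of $Q(x_N)$. Then

$$
G(p)=(p-\nu_N)Q(x_N)+(X-x_N)pQ'.
$$

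Take a quadratic Lyapunov function $U$ for $Q(x)$ on vectors of sum zero, and center it at $\nu_N$. For large $N$,

$$
\mathcal LU\le-c|p-\nu_N|^2+C(X-x_N)^2+C/N.
$$

Thus $\mathbb E|p-\nu_N|^2=O(1/N)$, and $\nu f=x$. The vector $\zeta=\sqrt N(p-\mathbb Ep)$ has bounded second moments. Also $G(\mathbb Ep)=\mathbb EG(p)+O(1/N)=O(1/N)$.

On smooth functions of compact support, the generator of $\zeta$ therefore converges uniformly to that of the diffusion with drift $\zeta J$ and covariance form $\Gamma$. Under any subsequential limit law of $\zeta$, the limiting generator has mean zero on these functions. That law has finite second moments by Fatou's lemma. A cutoff and dominated convergence extend the identity to quadratics, giving

$$
2\,\mathbb E[(\zeta w)(\zeta Jw)]+\Gamma(w)=0 .
$$

Integrating along Eq. (7), we obtain

$$
\mathbb E(\zeta f)^2=\int_0^T\Gamma(w_t)\,dt+\mathbb E(\zeta w_T)^2. \tag{B1}
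$$

Fatou's lemma gives $V\ge\mathbb E(\zeta f)^2$, which proves Eq. (11).

For the converse, let $\nu$ be stable. Put $U(p)=\int_0^T|p(t)-\nu|^2dt$, where $p(t)$ solves Eq. (6) from $p$ and $T$ is large. This function is smooth, is comparable to $|p-\nu|^2$, has gradient $O(|p-\nu|)$, and satisfies $\dot U\le-cU$. Therefore

$$
\mathcal LU\le-c'U+C/N,\qquad \mathcal LU^2\le-c'U^2+CU/N+C/N^2 .
$$

So $\mathbb E|p-\nu|^4=O(N^{-2})$. It follows that $\langle X\rangle\to x$ and that second moments pass to the limit. Stability makes the last term of Eq. (B1) vanish as $T\to\infty$. Hence $\sigma^2/N\to\mathcal V$.

## Appendix C: Derivation of Eq. (15)

*Stability.* Let $\bar p$ be the vector of block masses. The fast equilibrium $H(\bar p)$ is smooth, and its cooperation level is that of $\bar p$ in the reduced scheme. Put $\xi=\bar p-\bar\nu$ and $z=p-H(\bar p)$.

As in Appendix B, integrate the squared distance to equilibrium over a long finite time along the reduced flow and along the fast flow. This gives functions $U\asymp|\xi|^2$ and $W\asymp|z|^2$, with gradients $O(|\xi|)$ and $O(|z|)$.

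The velocity of $\bar p$ is $\varepsilon$ times the reduced vector field, plus $O(\varepsilon|z|)$. Also $pQ_1(X)=O(|\xi|+|z|)$, since it vanishes at $\nu$. Thus

$$
\frac d{dt}(U+W)\le-c\varepsilon|\xi|^2-c|z|^2+C\varepsilon|z|(|\xi|+|z|).
$$

The right side is negative definite for small $\varepsilon$, which proves stability.

*Variance.* Write $J=J_0+\varepsilon J_1$, $\Gamma=\Gamma_0+\varepsilon\Gamma_1$ and $b=f/B$. Both $J_0$ and $\Gamma_0$ vanish on the space $E$ of functions constant on blocks. By assumption 1, the eigenvalues of $J_0$ modulo $E$ have negative real parts. Let $\mathsf P$ be the spectral projection of $J_0$ onto $E$.

Write an arbitrary function as $u=\Pi u+Q_0\phi$. Differentiating $\Pi Q_0=0$, and using $\nu\Pi=\nu$ and $\Pi'E=0$, gives $\nu Q_0'\phi=-\nu\Pi'u$. Since $\mathsf PJ_0\phi=0$, it follows that

$$
\mathsf Pu=\Pi u+(\nu\Pi'u)\,\mathsf Pb .
$$

Taking $u=b$ gives $\mathsf Pb=\bar f/\bar B$, where $\bar B=B-\nu\Pi'f=1-\bar\nu\bar f'$. For $w\in E$ we then have

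$$
\mathsf PJ_1w=\Pi Q_1w+\big[\nu(\Pi Q_1)'w\big]\bar f/\bar B=\bar Jw,
$$

where $\bar J$ is the linearization of the reduced scheme.

Work modulo constant functions. First-order perturbation of a semisimple eigenvalue [15] splits $e^{tJ}b$ into two parts. The fast part decays at a rate independent of $\varepsilon$ and converges to $e^{tJ_0}(I-\mathsf P)b$. Its contribution to Eq. (10) tends to $\mathcal V(Q_0,f)$.

The slow part is $u_t+O(\varepsilon|u_t|)$, where

$$
u_t=e^{\varepsilon t[\bar J+O(\varepsilon)]}\,[\bar f/\bar B+O(\varepsilon)]\in E .
$$

On it, $\Gamma$ equals $\varepsilon\Gamma_1(u_t)+O(\varepsilon^2|u_t|^2)$. The restriction of $\Gamma_1$ to $E$ is the form of the reduced scheme, so this contribution tends to $\mathcal V(\bar Q,\bar f)$. The cross term integrates to $O(\sqrt\varepsilon)$ by Cauchy–Schwarz. This proves Eq. (15).

## Appendix D: Derivation of Eq. (17)

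Write $q_a$ for the exit rate of clock state $a$ and $e=\theta n$ for the last cooperating state. Indices are cyclic.

*Stability.* A perturbation that preserves the mass of the clock can be written as $\delta p_a=z_{a-1}-z_a$. It changes $X$ by $(z_0-z_e)/[1-pf'(X)]$. Along any trajectory, the variational equation is therefore induced by

$$
\dot z_a=q_a(z_{a-1}-z_a)+\mathbf 1_{a=0}\,\kappa(t)(z_e-z_0),\qquad
\kappa=\frac{-q_0'(X)\,p_0}{1-pf'(X)}\ge0 .
$$

The coefficient matrix is a Markov generator with bounded entries, and its rates around the ring are bounded away from zero. Its propagator over any unit time interval is thus stochastic, with entries uniformly bounded away from zero. Hence $\max z-\min z$ decays exponentially, uniformly over trajectories. Integrating along the segment from $H$ to $p(0)$ proves assumption 1.

*The spectrum.* Here let $g=(s-Q_0)^{-1}f$ on the ring, and put $u_a=sg_a-f_a=q_a(g_{a+1}-g_a)$. Then

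$$
(1+s/q_a)u_a=u_{a+1}+f_{a+1}-f_a. \tag{D1}
$$

Define

$$
\psi=\frac1{1+s\tau},\quad\varphi_C=(1+s/n)^{-e},\quad\varphi_D=\psi\,(1+s/n)^{-(n-e)},\quad\varphi=\varphi_C\varphi_D .
$$

Equation (D1) gives $u_1=-\varphi_C(1-u_{e+1})$ and $u_{e+1}=\varphi_D(1+u_1)$. Hence

$$
1+u_1=\frac{1-\varphi_C}{1-\varphi},\qquad1-u_{e+1}=\frac{1-\varphi_D}{1-\varphi}.
$$

The gain is $\chi=-\nu Q_0'g=n\mu\tau u_0$, and $u_0=\psi(1+u_1)$. With $c=\mu\sqrt n/B$, we get

$$
B+\chi=\frac{BZ}{1-\varphi},\qquad Z=1-\varphi+c\psi(1-\varphi_C).
$$

As in Eq. (12), $\mathcal V(Q_0,f)=\int\Gamma(g)\,|B+\chi|^{-2}\,d\omega/2\pi$ along $s=\mathrm i\omega$.

Taking squared moduli in Eq. (D1) and summing around the ring gives

$$
\frac{\omega^2}{\mu}\Gamma(g)=|1-u_{e+1}|^2(1-|\varphi_C|^2)+|1+u_1|^2(1-|\varphi_D|^2).
$$

Put

$$
\eta=\frac{\omega^2}{n+\omega^2},\qquad M=|1-\varphi_C|^2+|1-\varphi_D|^2 .
$$

Then $\eta=1-|\psi|^2=|1-\psi|^2=\operatorname{Re}(1-\psi)$. Since $(1+\omega^2/n^2)^{-n}\ge1-\omega^2/n$, we also have $\eta\le1-|\varphi|^2\le2\eta$. Both $|\varphi_C|$ and $|\varphi_D|$ are at least $|\varphi|$, so

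$$
\frac{\Gamma(g)}{|B+\chi|^2}\le\frac{2\mu\eta M}{B^2\omega^2|Z|^2}. \tag{D2}
$$

*The integral.* Apply the identity $2\operatorname{Re}(1-z)=|1-z|^2+1-|z|^2$ to $z=\varphi$ and $z=\psi\varphi_C$. Since $\psi(1-\varphi_C)=(1-\psi\varphi_C)-(1-\psi)$ and $c\le1/2$, we obtain

$$
\operatorname{Re}Z\ge\tfrac12|1-\varphi|^2+\tfrac14\eta+\tfrac c2|1-\psi\varphi_C|^2. \tag{D3}
$$

The triangle inequality gives

$$
|1-\varphi_D|\le|1-\varphi|+|1-\varphi_C|,\qquad |1-\varphi_C|\le|1-\psi\varphi_C|+\sqrt\eta .
$$

Thus $M\le2|1-\varphi|^2+6|1-\psi\varphi_C|^2+6\eta$, and so $cM\le12\operatorname{Re}Z$. As $M\le8$, we also have $\eta M\le32\operatorname{Re}Z$. Substituting $M\le44\operatorname{Re}Z/(c+\eta)$ into Eq. (D2) yields

$$
\frac{\Gamma(g)}{|B+\chi|^2}\le\frac{88\mu}{B^2}\,\frac{\operatorname{Re}(1/Z)}{\Lambda^2+\omega^2},\qquad\Lambda=\sqrt{nc}\ge1 .
$$

The function $Z$ is analytic on the closed right half-plane and tends to $1$ at infinity. By Eq. (D3) and the minimum principle, $\operatorname{Re}(1/Z)$ is positive and harmonic in the open half-plane. It therefore dominates the Poisson integral of its boundary values. Finally, $Z(\Lambda)\ge1-\varphi(\Lambda)\ge1-1/(1+\Lambda)\ge1/2$. We conclude that

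$$
\mathcal V(Q_0,f)\le\frac{88\mu}{2B^2\Lambda Z(\Lambda)}\le\frac{88\mu}{B^2\Lambda}=88\,\mu^{1/2}n^{-3/4}B^{-3/2}.
$$
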